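\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsthm}
\usepackage[authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\un}{\underline{n}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Wilks' theorem for multiway empirical likelihood]{A short proof of Wilks' theorem for multiway empirical likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof that the modified multiway empirical likelihood statistic of Chiang, Matsushita and Otsu is asymptotically chi-square, with or without degeneracy. Once the column shocks are held fixed, the row sums are i.i.d., and one lemma on independent sums yields the normal limit of the mean, the limit of the jackknife variance and the negligibility of each pseudo value. The argument handles vector data and both asymptotic regimes together, and uses only four moments. We also show that the theorem is false as printed when the data-generating process drifts with the sample size. What is missing is a Lindeberg condition, on which the original proof also relies. This condition holds automatically for a fixed process, and in general it is equivalent to asymptotic normality of the standardized sample mean.
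\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction\label{sec:intro}}

Data arranged in rows and columns, such as firms by years or the two sides of a bipartite network, are typically dependent along both indices. The convergence rate of the sample mean then depends on the strength of the row and column effects, which is rarely known in advance. \citet{CMO2025}, henceforth CMO, proposed a multiway empirical likelihood (MEL) for such data, built from pseudo values that delete one row or one column. Their main result, their Theorem 2, states that a modified MEL statistic has a chi-square limit whether or not the row and column effects dominate.\footnote{Definitions and statement numbers of CMO refer to the revised manuscript arXiv:2108.04852.} For an $N\times M$ array, their proof bounds and expands a Lagrange multiplier, applies a martingale central limit theorem to $N+M+NM$ terms, and expands the jackknife variance in pairwise differences, once for each regime. It is written out for scalar data.

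This paper replaces that argument with a simpler one. The main observation is that the rows are i.i.d.\ given the column shocks, and that the row pseudo values are, up to a factor, the centered row sums. Empirical likelihood needs three facts: a normal limit for a sum, a law of large numbers for a sum of squares, and a bound on the largest term. All three follow from one application of a classical lemma to the row sums, together with its mirror image for the columns. The two regimes merge once the data are standardized by the exact variance of the mean. The correction term is given by an exact analysis of variance identity, and concavity makes it unnecessary to study the multiplier. The only central limit theorem used is the Lindeberg--Feller theorem.

One qualification is needed. CMO let the data-generating process vary with $(N,M)$, and in that generality their theorem is false. We give counterexamples in both regimes. Their proof states that a Lyapunov condition follows from their moment assumption, but it does not when the row effects come from rare events. We therefore add a Lindeberg condition on the row and column effects. It is weaker than the Lyapunov condition used by CMO, and it is no restriction for a fixed process. Moreover, it is necessary for the asymptotic normality of the mean on which their argument rests. In all other respects our assumptions are those of CMO or weaker.

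Our argument draws on two lines of work. Within empirical likelihood \citep{Owen1990}, the MEL descends from the jackknife empirical likelihood of \citet{JYZ2009} and its modification by \citet{MO2021}, which removes the bias identified by \citet{EfronStein1981}. The concavity argument in our Lemma \ref{lem:EL} is a known device; see \citet{HjortPollard1993} and, for empirical likelihood, \citet{HMV2009}. The truncation in Lemma \ref{lem:sum} is also classical \citep[cf.][Theorem 2.23]{HallHeyde1980}. For exchangeable arrays, the study of resampling through the analysis of variance goes back at least to \citet{McCullagh2000}, and inference under degeneracy is treated by \citet{Menzel2021}, \citet{MNW2021} and \citet{DDG2025}. Closest to our probabilistic step are \citet{ChiangSasaki2023}, who prove a central limit theorem by martingale methods, and \citet{LeMinh2026}, who treats studentized scalar $U$-statistics through a multivariate de Jong theorem, assuming bounded kurtosis of each Hoeffding projection. Both allow interaction terms that CMO exclude. \citet{HLSW2026} impose a Lindeberg condition on the row and column effects and point out that rare row shocks can give the sample mean a Poisson limit. Our counterexamples use the same mechanism. Our contribution is the short route from these classical tools to the CMO theorem, together with the correction of its statement.

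Section \ref{sub:1st} defines the statistics and states their limits. Section \ref{sub:lind} shows when the Lindeberg condition holds and that it cannot be dropped. Proofs are collected in Appendix \ref{app}. We do not revisit the higher-order expansions of CMO or their extensions to other models.

\section{Two-way empirical likelihood for a mean vector\label{sec:bench}}

\subsection{First-order asymptotics\label{sub:1st}}

Let $\{U_{i0},U_{0j},U_{ij}:i,j\ge1\}$ be i.i.d.\ $U[0,1]$ shocks. We observe the $d$-dimensional vectors
\begin{equation}
X_{ij}=\tau(U_{i0},U_{0j},U_{ij}),\qquad i=1,\ldots,N,\quad j=1,\ldots,M,\label{eq:AH}
\end{equation}
where the Borel map $\tau$ may depend on $(N,M)$. Put $n=N+M$ and $\un=N\wedge M$. All limits are taken as $\un\to\infty$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The parameter is $\theta=E[X_{11}]$, and $\hat\theta$ is the sample mean. The Hoeffding decomposition is $X_{ij}-\theta=L_{i0}+L_{0j}+W_{ij}+R_{ij}$, where
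\begin{align*}
L_{i0}&=E[X_{ij}|U_{i0}]-\theta, & W_{ij}&=E[X_{ij}|U_{i0},U_{0j}]-L_{i0}-L_{0j}-\theta,\\
L_{0j}&=E[X_{ij}|U_{0j}]-\theta, & R_{ij}&=X_{ij}-E[X_{ij}|U_{i0},U_{0j}].
\end{align*}
Since $E[W_{ij}|U_{i0}]=E[W_{ij}|U_{0j}]=E[R_{ij}|U_{i0},U_{0j}]=0$, all these terms are centered and mutually uncorrelated. With $\sigma_L^2=n\{\Var(L_{10})/N+\Var(L_{01})/M\}$ and $\sigma_R^2=\Var(R_{11})$, we thus have
\begin{equation}
\Sigma=\Var(\hat\theta)=\frac{\sigma_L^2}{n}+\frac{\Var(W_{11})+\sigma_R^2}{NM}.\label{eq:Sigma}
\end{equation}
Following CMO, call the sequence of processes \emph{non-degenerate} when $\lambda_{\min}(\un\sigma_L^2)\to\infty$, and \emph{nearly degenerate} when this smallest eigenvalue stays bounded.

Let $\hat\theta^{(i)}$, $\hat\theta^{(N+j)}$ and $\hat\theta^{(i,j)}$ be the sample means after deleting row $i$, column $j$, and both. At a candidate value $\vartheta\in\mathbb R^d$, the pseudo values and the MEL statistic (in dual form) are
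\[
V_l(\vartheta)=n\hat\theta-(n-1)\hat\theta^{(l)}-\vartheta,\qquad
\ell(\vartheta)=2\sup_{\lambda\in\mathbb R^d}\sum_{l=1}^n\log\{1+\lambda'V_l(\vartheta)\},
\]
with $\log x=-\infty$ for $x\le0$. We work under two assumptions. Let $\psi(x)=\|x\|^2\wedge\|x\|^4$.

\begin{asm}\label{asm:CMO}
(i) The data follow (\ref{eq:AH}). (ii) $E\|X_{11}\|^4=O(1)$. (iii) Either the sequence is non-degenerate, or it is nearly degenerate, $\lambda_{\min}(\sigma_R^2)$ is bounded away from zero, and $\|\sum_{i,j}W_{ij}\|=o_p(\|\sum_{i,j}R_{ij}\|)$.
\end{asm}

\begin{asm}\label{asm:L}
$N\,E\psi(\Sigma^{-1/2}L_{10}/N)+M\,E\psi(\Sigma^{-1/2}L_{01}/M)\to0$.
\end{asm}

\begin{rem}
Assumption \ref{asm:CMO} is implied by Assumption 1 of CMO, who also require a bounded moment of order $q>4$ and a limit in $(0,1)$ for $\un/(N\vee M)$. It makes $\Sigma$ invertible for large $\un$. Assumption \ref{asm:L} is the Lindeberg condition for the linear terms of $\Sigma^{-1/2}(\hat\theta-\theta)$, because for $0<\eta\le1$,
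\begin{equation}
\eta^2\|x\|^2\one\{\|x\|>\eta\}\le\psi(x)\le\eta^2\|x\|^2+\|x\|^2\one\{\|x\|>\eta\}.\label{eq:psi}
\end{equation}
It follows from the Lyapunov condition used in Steps 2 and 3 of CMO's proof of their Theorem 1.
\end{rem}

Write $T(\vartheta)=\Sigma^{-1/2}(\hat\theta-\vartheta)$ and $C=\Sigma^{-1/2}\sigma_R^2\Sigma^{-1/2}/(NM)$. Call a nonrandom sequence $\vartheta$ \emph{local} if $\Sigma^{-1/2}(\vartheta-\theta)=O(1)$. The first result concerns the unmodified statistic.

\begin{thm}\label{thm:MEL}
Under Assumptions \ref{asm:CMO} and \ref{asm:L}, $T(\theta)\dto N(0,I)$, and for every local $\vartheta$,
\[
\ell(\vartheta)=T(\vartheta)'(I+C)^{-1}T(\vartheta)+o_p(1).
\]
In the non-degenerate case, $\ell(\theta)\dto\chi_d^2$. In the nearly degenerate case, if $(NM/n)\sigma_L^2$ and $\sigma_R^2$ have finite limits $\Omega_L$ and $\Omega_R$, then $\ell(\theta)\dto Y'(\Omega_L+2\Omega_R)^{-1}Y$ with $Y\sim N(0,\Omega_L+\Omega_R)$.
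\end{thm}

\begin{rem}
Theorem 1 of CMO is printed with $\un$ in place of $NM/n$. The latter is the factor that appears in Step 3 of their proof. The expansion above needs no convergence of the variance components, and it allows different coordinates of $\hat\theta$ to converge at different rates.
\end{rem}

The matrix $C$ appears because the row and column deletions each count the variance of $R_{ij}$ once. To remove it, CMO set $\kappa=\frac{(N-1)(M-1)n}{NM(n-2)}$ and
\[
Q_{ij}=\kappa\bigl\{n\hat\theta-(n-1)(\hat\theta^{(i)}+\hat\theta^{(N+j)})+(n-2)\hat\theta^{(i,j)}\bigr\}.
\]
Let $\hat\Gamma$ and $\tilde\Gamma$ be any measurable choices of $d\times d$ matrices with
\[
\hat\Gamma\hat\Gamma'=\frac1n\sum_{l=1}^nV_l(\hat\theta)V_l(\hat\theta)',\qquad
\tilde\Gamma\tilde\Gamma'=\hat\Gamma\hat\Gamma'-\frac1n\sum_{i,j}Q_{ij}Q_{ij}'.
\]
The modified pseudo values and the modified MEL statistic are
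\[
V_l^m(\vartheta)=V_l(\hat\theta)+\hat\Gamma\tilde\Gamma^{-1}(\hat\theta-\vartheta),\qquad
\ell^m(\vartheta)=2\sup_{\lambda\in\mathbb R^d}\sum_{l=1}^n\log\{1+\lambda'V_l^m(\vartheta)\}.
\]
If no invertible $\tilde\Gamma$ exists, set $\ell^m(\vartheta)=\infty$. The proof shows that the probability of this event tends to zero. The main result is the following.

\begin{thm}\label{thm:mMEL}
Under Assumptions \ref{asm:CMO} and \ref{asm:L}, $\ell^m(\vartheta)=\|T(\vartheta)\|^2+o_p(1)$ for every local $\vartheta$. In particular, in both the non-degenerate and the nearly degenerate case,
\[
\ell^m(\theta)\dto\chi_d^2.
\]
\end{thm}

\subsection{Role of the Lindeberg condition\label{sub:lind}}

The results of this subsection are not used in the proof of Theorems \ref{thm:MEL} and \ref{thm:mMEL}. The first describes the sequences that Assumption \ref{asm:L} admits.

\begin{thm}\label{thm:scope}
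Let Assumption \ref{asm:CMO} hold. Then Assumption \ref{asm:L} holds if and only if $T(\theta)\dto N(0,I)$. It holds in each of the following cases.
\begin{enumerate}
\item[(i)] The map $\tau$ does not depend on $(N,M)$.
\item[(ii)] $L_{10}=F_1g_1(U_{10})$ and $L_{01}=F_2g_2(U_{01})$, where $g_1,g_2$ are fixed, centered, square integrable vector functions and the matrices $F_1,F_2$ may depend on $(N,M)$.
\item[(iii)] $n/\un=O(1)$ and $\sqrt n\,\lambda_{\min}(\sigma_L^2)\to\infty$.
\end{enumerate}
\end{thm}

Case (ii) covers random effect models whose scale parameters drift at arbitrary rates. The next result shows that Assumption 1 of CMO alone is not enough.

\begin{thm}\label{thm:counter}
There exist a nearly degenerate sequence and a non-degenerate sequence, each with $d=1$, $M=2N$, $E|X_{11}|^5=O(1)$, $W_{ij}=0$ and $\sigma_R^2=1$, along which, for all large $N$,
\[
\Pr\{\ell^m(\theta)>8\}>0.18\qquad\text{and}\qquad\Pr\{\ell(\theta)>8\}>0.18.
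\]
\end{thm}

\begin{rem}
Both sequences satisfy Assumption 1 of CMO, while $\Pr\{\chi_1^2>8\}<0.005$. Hence their Theorems 1 and 2 need a further hypothesis when $\tau$ drifts. Theorem \ref{thm:scope} shows that Assumption \ref{asm:L} is the weakest one under which the standardized mean is asymptotically standard normal. We do not claim that it is necessary for the chi-square limit along every individual sequence.
\end{rem}

\appendix

\section{Mathematical appendix\label{app}}

We use the Lindeberg--Feller theorem in the following form \citep[Theorem 5.12]{Kallenberg2002}. Let $(Y_k)$ be a triangular array of independent centered real variables with $\sum_kEY_k^2\to v<\infty$. Then $\sum_kE[Y_k^2\one\{|Y_k|>\eta\}]\to0$ for all $\eta>0$ if and only if $\max_kEY_k^2\to0$ and $\sum_kY_k\dto N(0,v)$. The case $v=0$ is trivial. By (\ref{eq:psi}), the first condition is equivalent to $\sum_kE\psi(Y_k)\to0$.

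\subsection{Proof of Theorems \ref{thm:MEL} and \ref{thm:mMEL}}

We begin with two lemmas that do not involve the two-way structure.

\begin{lem}\label{lem:sum}
For each $(N,M)$, let $Z_1,\ldots,Z_m$ be random vectors that are independent and centered given a $\sigma$-field $\mathcal G$. Suppose that $\delta=\sum_kE\psi(Z_k)\to0$ and $\sum_kE[Z_kZ_k'|\mathcal G]=G+o_p(1)$ for a bounded nonrandom sequence $G$. Then, for each $t\in\mathbb R^d$,
\[
\max_k\|Z_k\|=o_p(1),\quad\sum_kZ_kZ_k'=G+o_p(1),\quad E\bigl[e^{\ii t'\sum_kZ_k}\big|\mathcal G\bigr]=e^{-t'Gt/2}+o_p(1).
\]
\end{lem}

\subsubsection*{Proof of Lemma \ref{lem:sum}}
The first claim follows from $E\max_k\psi(Z_k)\le\delta$. For the second, split $Z_kZ_k'$ according to whether $\|Z_k\|\le1$, and center both parts given $\mathcal G$. The small parts are then orthogonal, with second moments summing to at most $\delta$. The large parts have expected norms summing to at most $2\delta$. Hence $E\|\sum_k(Z_kZ_k'-E[Z_kZ_k'|\mathcal G])\|\le\sqrt\delta+2\delta$. For the third, every subsequence has a further subsequence along which $G$ converges and both $\sum_kE[\psi(Z_k)|\mathcal G]$ and $\sum_kE[Z_kZ_k'|\mathcal G]-G$ tend to zero almost surely. Along it, apply the Lindeberg--Feller theorem to the conditional law of $(t'Z_k)_k$. \qed

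\begin{lem}\label{lem:EL}
Let $v_1,\ldots,v_n$ and $s$ be random vectors with $\sum_lv_l=0$. Suppose that $G=\sum_lv_lv_l'$ is invertible with probability tending to one, $\max_lv_l'G^{-1}v_l=o_p(1)$, and $n^2s'G^{-1}s=O_p(1)$. Then
\[
2\sup_\lambda\sum_l\log\{1+\lambda'(v_l+s)\}=n^2s'G^{-1}s+o_p(1).
\]
\end{lem}

\subsubsection*{Proof of Lemma \ref{lem:EL}}
Put $y_l=G^{-1/2}(v_l+s)$ and $u=nG^{-1/2}s$. The left side is the supremum of the concave function $F(\lambda)=2\sum_l\log(1+\lambda'y_l)$. We have $\sum_ly_l=u=O_p(1)$, $\sum_ly_ly_l'=I+uu'/n$ and $\max_l\|y_l\|=o_p(1)$. Since $|2\log(1+x)-2x+x^2|\le2|x|^3$ for $|x|\le1/2$, it follows that
\[
F(\lambda)=\|u\|^2-\|\lambda-u\|^2+o_p(1)\qquad\text{uniformly on the ball }\|\lambda-u\|\le1.
\]
So, with probability tending to one, $F$ is larger at the center of this ball than anywhere on its boundary. By concavity its supremum is then attained in the ball, and equals $\|u\|^2+o_p(1)$. \qed

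\subsubsection*{Proof of Theorems \ref{thm:MEL} and \ref{thm:mMEL}}
A subscript $+$ denotes summation over that index. Define
\[
\alpha_i=\frac{\Sigma^{-1/2}L_{i0}}{N},\quad
\beta_j=\frac{\Sigma^{-1/2}L_{0j}}{M},\quad
r_{ij}=\frac{\Sigma^{-1/2}R_{ij}}{NM},\quad
w_{ij}=\frac{\Sigma^{-1/2}W_{ij}}{NM},
\]
and $\epsilon_{ij}=r_{ij}+w_{ij}$. Then $T(\theta)=\alpha_++\beta_++r_{++}+w_{++}$. The variances of these four terms, denoted by $A,B,C,D$, sum to $I$.

\medskip
\noindent\textbf{Step 1.} We first show that $D\to0$. By (\ref{eq:Sigma}), $NM\Sigma\succeq\un\sigma_L^2/2+\sigma_R^2$. So $(NM\Sigma)^{-1}$ is bounded, and Assumption \ref{asm:CMO}(ii) and Jensen's inequality give
\begin{equation}
E\|r_{11}\|^4+E\|w_{11}\|^4=O((NM)^{-2}).\label{pf:mom}
\end{equation}
If $Z_1,\ldots,Z_m$ are conditionally i.i.d.\ and centered, then
\begin{equation}
E\|Z_1+\cdots+Z_m\|^4\le3m^2E\|Z_1\|^4,\label{pf:four}
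\end{equation}
because at most $3m^2$ of the terms $E[Z_a'Z_b\,Z_c'Z_e]$ are nonzero.

In the non-degenerate case $(NM\Sigma)^{-1}\to0$, so $C+D\to0$. In the nearly degenerate case, $\sum_{i,j}R_{ij}=O_p(\sqrt{NM})$ and Assumption \ref{asm:CMO}(iii) give $w_{++}=o_p(1)$. Apply (\ref{pf:four}) to $(w_{i+})_i$ given the column shocks, and then to $(w_{1j})_j$ given $U_{10}$. This gives $E\|w_{++}\|^4\le9(NM)^2E\|w_{11}\|^4=O(1)$, so $\tr D=E\|w_{++}\|^2\to0$ by uniform integrability. From here on the same argument serves both regimes.

\medskip
\noindent\textbf{Step 2.} We apply Lemma \ref{lem:sum} to the row terms $\xi_i=\alpha_i+\epsilon_{i+}$, with $\mathcal G=\sigma(U_{01},\ldots,U_{0M})$. Given $\mathcal G$, the $\xi_i$ are i.i.d.\ and centered. Since $\psi(x+y)\le16\{\psi(x)+\|y\|^4\}$, we obtain from (\ref{pf:four}) given $U_{10}$, (\ref{pf:mom}) and Assumption \ref{asm:L} that
\[
N\,E\psi(\xi_1)\le16N\,E\psi(\alpha_1)+48NM^2E\|\epsilon_{11}\|^4\to0.
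\]
For the conditional variance, write $\xi_1=\alpha_1+r_{1+}+w_{1+}$. The last term can be dropped by the Cauchy--Schwarz inequality, since $N\,E\|w_{1+}\|^2=\tr D\to0$ and $N\,E\|\xi_1\|^2\le d$. The vectors $\alpha_1,r_{11},\ldots,r_{1M}$ are uncorrelated given $\mathcal G$, as one sees by conditioning also on $U_{10}$. Hence
\[
N\,E[\xi_1\xi_1'|\mathcal G]=A+\sum_{j}N\,E[r_{1j}r_{1j}'|U_{0j}]+o_p(1)=A+C+o_p(1),
\]
because the sum of $M$ i.i.d.\ terms has mean $C$ and variance $O(1/M)$ by (\ref{pf:mom}). Thus Lemma \ref{lem:sum} applies. By symmetry it also applies to the column terms $\zeta_j=\beta_j+\epsilon_{+j}$, so
\begin{equation}
\max_i\|\xi_i\|+\max_j\|\zeta_j\|=o_p(1),\qquad
\sum_i\xi_i\xi_i'+\sum_j\zeta_j\zeta_j'=A+B+2C+o_p(1).\label{pf:rows}
\end{equation}
Moreover, $T(\theta)=\beta_++\xi_+$ with $\beta_+$ measurable with respect to $\mathcal G$. Using the last claim of Lemma \ref{lem:sum} for the $\xi_i$, and then unconditionally for the $\beta_j$, we get
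\[
Ee^{\ii t'T(\theta)}=e^{-t'(A+C)t/2}\,Ee^{\ii t'\beta_+}+o(1)=e^{-t'(A+B+C)t/2}+o(1)\to e^{-\|t\|^2/2}.
\]
That is, $T(\theta)\dto N(0,I)$.

\medskip
\noindent\textbf{Step 3.} We now compute the leave-out quantities. Write $X_{ij}=\hat\theta+a_i+b_j+e_{ij}$ with $a_+=b_+=e_{i+}=e_{+j}=0$, the usual analysis of variance decomposition. Averaging over the retained cells gives $\hat\theta^{(i)}=\hat\theta-a_i/(N-1)$, $\hat\theta^{(N+j)}=\hat\theta-b_j/(M-1)$ and
\[
\hat\theta^{(i,j)}=\hat\theta-\frac{a_i}{N-1}-\frac{b_j}{M-1}+\frac{e_{ij}}{(N-1)(M-1)}.
\]
Therefore
\[
V_i(\hat\theta)=\frac{n-1}{N-1}a_i,\quad
V_{N+j}(\hat\theta)=\frac{n-1}{M-1}b_j,\quad
Q_{ij}=\frac{n\,e_{ij}}{NM}+\kappa\frac{V_i(\hat\theta)+V_{N+j}(\hat\theta)}{n-1}.
\]
In particular $\sum_lV_l(\hat\theta)=0$. Put $z_l=\Sigma^{-1/2}V_l(\hat\theta)/n$ and $q_{ij}=\Sigma^{-1/2}Q_{ij}/n$. Since $\Sigma^{-1/2}(X_{ij}-\theta)=N\alpha_i+M\beta_j+NM\epsilon_{ij}$, these identities become
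\begin{gather}
z_i=\frac{n-1}{n}\cdot\frac{N\xi_i-\xi_+}{N-1},\qquad
z_{N+j}=\frac{n-1}{n}\cdot\frac{M\zeta_j-\zeta_+}{M-1},\label{pf:z}\\
q_{ij}-r_{ij}=w_{ij}-\frac{\epsilon_{i+}}{M}-\frac{\epsilon_{+j}}{N}+\frac{\epsilon_{++}}{NM}+\kappa\frac{z_i+z_{N+j}}{n-1}.\label{pf:q}
\end{gather}
The sums $\xi_+$ and $\zeta_+$ are centered with variance at most $I$. So (\ref{pf:rows}) and (\ref{pf:z}) give
\begin{equation}
\max_l\|z_l\|=o_p(1),\qquad\hat H:=\sum_lz_lz_l'=I+C+o_p(1).\label{pf:Hhat}
\end{equation}
Next, sum the squared norm of each term on the right of (\ref{pf:q}) over $(i,j)$. The first four sums have expectations at most $\tr D$, $d/M$, $d/N$ and $d/(NM)$. The fifth is $O_p(1/n)$ by (\ref{pf:Hhat}), as $\kappa\to1$. Hence $\sum_{i,j}\|q_{ij}-r_{ij}\|^2=o_p(1)$. Two cells are independent unless they share a row or a column, so
\begin{equation}
E\Bigl\|\sum_{i,j}r_{ij}r_{ij}'-C\Bigr\|^2\le nNM\,E\|r_{11}\|^4=O(1/\un).\label{pf:rr}
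\end{equation}
By the Cauchy--Schwarz inequality $\sum_{i,j}q_{ij}q_{ij}'=C+o_p(1)$, and thus
\begin{equation}
\tilde H:=\hat H-\sum_{i,j}q_{ij}q_{ij}'=I+o_p(1).\label{pf:Htilde}
\end{equation}

\medskip
\noindent\textbf{Step 4.} We conclude with Lemma \ref{lem:EL}. By definition, $\hat\Gamma\hat\Gamma'=n\Sigma^{1/2}\hat H\Sigma^{1/2}$ and $\tilde\Gamma\tilde\Gamma'=n\Sigma^{1/2}\tilde H\Sigma^{1/2}$. Both right sides are positive definite with probability tending to one. Take $v_l=V_l(\hat\theta)$, so that $G=n\hat\Gamma\hat\Gamma'$ and $\max_lv_l'G^{-1}v_l=\max_lz_l'\hat H^{-1}z_l=o_p(1)$. Then
\[
n^2s'G^{-1}s=
\begin{cases}
T(\vartheta)'\hat H^{-1}T(\vartheta)&\text{for }s=\hat\theta-\vartheta,\\
T(\vartheta)'\tilde H^{-1}T(\vartheta)&\text{for }s=\hat\Gamma\tilde\Gamma^{-1}(\hat\theta-\vartheta).
\end{cases}
\]
These two choices give $v_l+s=V_l(\vartheta)$ and $v_l+s=V_l^m(\vartheta)$, respectively. For local $\vartheta$ we have $T(\vartheta)=O_p(1)$, so Lemma \ref{lem:EL}, (\ref{pf:Hhat}) and (\ref{pf:Htilde}) yield both expansions. With Step 2, this proves Theorem \ref{thm:mMEL}.

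It remains to read off the limits in Theorem \ref{thm:MEL}. In the non-degenerate case $C\to0$ by Step 1. When $\Omega_L$ and $\Omega_R$ exist, $NM\Sigma$ is bounded, so $D\to0$ gives $\Var(W_{11})\to0$ and $NM\Sigma\to\Omega_L+\Omega_R$. The limit then follows from $\ell(\theta)=NM(\hat\theta-\theta)'(NM\Sigma+\sigma_R^2)^{-1}(\hat\theta-\theta)+o_p(1)$. \qed

\subsection{Proof of Theorem \ref{thm:scope}}

Assumption \ref{asm:L} implies $T(\theta)\dto N(0,I)$ by Theorem \ref{thm:MEL}. For the converse, note that Step 1 and (\ref{pf:rr}) use only Assumption \ref{asm:CMO}. Given all row and column shocks, the $r_{ij}$ are independent and centered. By (\ref{pf:mom}), (\ref{pf:rr}) and Jensen's inequality, they satisfy Lemma \ref{lem:sum} with $G=C$. Hence
\[
Ee^{\ii t'T(\theta)}=e^{-t'Ct/2}\,Ee^{\ii t'(\alpha_++\beta_+)}+o(1).
\]
If $T(\theta)\dto N(0,I)$, it follows that $\alpha_++\beta_+\dto N(0,\lim(A+B))$ along any subsequence on which $A+B$ converges. The summands $\alpha_i,\beta_j$ are independent, with variances at most $I/\un$. By the Lindeberg--Feller theorem, each coordinate satisfies the Lindeberg condition along that subsequence. Since $A+B$ is bounded and $\psi(x)\le d^2\sum_k\psi(x_k)$, Assumption \ref{asm:L} follows.

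For the sufficient conditions, by symmetry we need only consider the row term. Case (i) is contained in case (ii). In case (ii), the claim is trivial if $g_1=0$. Otherwise we may choose a basis for the span of the coordinates of $g_1$ and assume that $g=g_1(U_{10})$ has identity variance. Then $\sqrt N\alpha_1=Fg$ for a matrix $F$ with $FF'=A\preceq I$. Hence $N\,E\psi(\alpha_1)\le E[\|g\|^2\wedge(\|g\|^4/N)]\to0$ by dominated convergence. In case (iii), $\Sigma\succeq\sigma_L^2/n$ gives $N\,E\|\alpha_1\|^4=O(n^2N^{-3}\lambda_{\min}(\sigma_L^2)^{-2})\to0$. \qed

\subsection{Proof of Theorem \ref{thm:counter}}

Let $M=2N$, fix $K\ge3$, and set
\[
X_{ij}=K\one\{U_{i0}\le1/N\}+R_{ij},\qquad R_{ij}=\sqrt{12}\,(U_{ij}-1/2).
\]
Then $\theta=K/N$, $W_{ij}=0$, $\sigma_R^2=1$ and $\un\sigma_L^2=3K^2(1-1/N)$. The data are bounded and the sequence is nearly degenerate.

The event that $U_{i0}>1/N$ for all $i\le N$ is independent of $(R_{ij})$, and its probability tends to $e^{-1}$. On this event $X_{ij}=R_{ij}$, so $\ell^m(\theta)$ and $\ell(\theta)$ equal the statistics of the array $(R_{ij})$ at $\vartheta=K/N$. That array satisfies Assumptions \ref{asm:CMO} and \ref{asm:L} with mean zero, $\Sigma=1/(2N^2)$ and $C=1$, and $\vartheta$ is local for it. By Theorems \ref{thm:MEL} and \ref{thm:mMEL}, its two statistics converge in distribution to $(Y-\sqrt2K)^2$ and $(Y-\sqrt2K)^2/2$, where $Y\sim N(0,1)$. Both limits are at least $9$ when $Y\le0$. Hence each probability in the theorem has limit inferior at least $1/(2e)>0.18$.

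For the non-degenerate sequence, choose increasing integers $N_K\ge K^5$, $K=3,4,\ldots$, such that both probabilities exceed $0.18$ for that $K$ and all $N\ge N_K$. Use the value $K$ when $N_K\le N<N_{K+1}$. Then $\un\sigma_L^2\to\infty$, while $E|X_{11}|^5\le16(K^5/N+E|R_{11}|^5)=O(1)$. \qed

\end{document}
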